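# A Simple Proof of the LLM-CPI Prediction Theory via Out-of-Sample Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Lv, Sun and Wang (2025) proposed LLM-CPI, a method that forecasts the consumer price index (CPI) with the help of surrogates generated by large language models (LLMs). Their main theorem expands the multi-step prediction error, and two further theorems give the coverage of the Box–Jenkins and bootstrap prediction intervals. We derive the main theorem in a few lines from an exact scalar identity: the prediction error is a moving average of the out-of-sample residuals, with the fitted impulse responses as weights. The same recursion gives self-contained proofs of both coverage theorems under weaker conditions. These proofs use neither the Lai–Wei consistency theorem nor the Mallows metric, and they do not assume that the bootstrap series is stationary.

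*Running title*: A simple proof for LLM-CPI

## 1 Introduction

Official inflation figures arrive once a month, while online discussion of prices is continuous. The LLM-CPI method of Fan et al. (2025) turns such discussion into a surrogate time series and uses the surrogate errors to explain part of the error in an autoregression for the CPI. Its justification rests on Theorem 1 of that paper. The theorem says that, up to the estimation error, the $h$-step prediction error involves only the part of the noise that the surrogates leave unexplained. The efficiency gain of the method and both of its prediction intervals are built on this result.

The original proof solves the true and fitted recursions separately in companion form and then compares the solutions term by term. Is this comparison needed? It is not. Once we define residuals at the forecast dates, the realized series satisfies the *fitted* recursion exactly. Subtracting the forecast then cancels the initial state, the covariates and the surrogates before any bound is taken.

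### 1.1 Related works

The closest work is Fan et al. (2025), whose proofs are the only ones we know for these three theorems. Their companion-form argument is in the textbook tradition of Lütkepohl (2005). For known coefficients, the moving-average form of the forecast error is classical (Box et al., 2015). Wang and Hyndman (2026, Propositions 1 and 2) give a recent version for optimal forecasts with exogenous predictors. Our identity is the same algebra applied to fitted coefficients, and we claim no novelty for the identity itself.

Our treatment of the bootstrap refit is related to work on least squares with lagged regressors (Crowder, 1980; Fuller et al., 1981; Lai and Wei, 1982). We partial out the exogenous regressors as in Frisch and Waugh (1933). We also use the idea, familiar from system identification (Lai and Wei, 1986), that the innovations of a series keep its lags from being collinear.

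Bootstrap prediction intervals for autoregressions were studied by Thombs and Schucany (1990), Pascual et al. (2004) and Pan and Politis (2016). Pairing a resampled residual with the true error of the same index is the coupling behind Freedman (1981). Proving consistency through two replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019) for a general account. We prove directly everything we use from these sources.

### 1.2 Our innovations

Our contribution is a simpler route through all three theorems.

| Result | Fan et al. (2025) | This paper |
|---|---|---|
| Theorem 1 | Two vector recursions, a perturbation bound for matrix powers, and three remainder terms | One scalar identity with no remainder |
| Theorem 2 | An intermediate error sequence and separate bounds for each block of regressors | One Cauchy–Schwarz inequality |
| Theorem 3 | The Lai–Wei theorem, trace bounds with Weyl's inequality, and four lemmas of Bickel and Freedman (1981) | The same recursion, the normal equations, and second moments |

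Section 2 sets up the model and states the theorems, and Section 3 comments on their scope. The proofs are in Section A of the Supplementary Material. Section B verifies that the original conditions imply ours, so that each theorem is recovered at full strength.

## 2 LLM-powered CPI prediction inference

### 2.1 The joint time-series model

We recall the setting of Fan et al. (2025), writing $q$ for their $q_1$. The CPI $y_t\in\mathbb R$ and the surrogate vector $\mathbf y_t^S\in\mathbb R^K$ follow

$$
y_t=\sum_{l=1}^{q}\alpha_l y_{t-l}+\mathbf z_t^\top\boldsymbol\theta+\mathbf x_t^\top\boldsymbol\beta+\epsilon_t,\qquad
\mathbf y_t^S=\sum_{l=1}^{q_2}\mathbf A_l^S\mathbf y_{t-l}^S+\mathbf B^S\mathbf x_t+\boldsymbol\epsilon_t^S .
$$

Here $\mathbf z_t$ and $\mathbf x_t$ are exogenous covariates, $q_2\le q$, and all dimensions are fixed. The errors $(\epsilon_t,\boldsymbol\epsilon_t^S)$ are independent and identically distributed (i.i.d.), centered and normal, with a positive definite covariance matrix.

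Regressing $\epsilon_t$ on $\boldsymbol\epsilon_t^S$ gives $\epsilon_t=\boldsymbol\gamma^\top\boldsymbol\epsilon_t^S+e_t$, where the $e_t$ are i.i.d. $N(0,\sigma_e^2)$ with $\sigma_e>0$. Put $\mathbf D_t=\mathbf y_t^S-\sum_l\mathbf A_l^S\mathbf y_{t-l}^S$ and $\boldsymbol\delta=\boldsymbol\beta-(\mathbf B^S)^\top\boldsymbol\gamma$. Then

$$
y_t=\sum_{l=1}^{q}\alpha_l y_{t-l}+\mathbf z_t^\top\boldsymbol\theta+\mathbf x_t^\top\boldsymbol\delta+\boldsymbol\gamma^\top\mathbf D_t+e_t. \tag{1}
$$

Estimation uses the data up to time $T$ and has two steps. Least squares in the surrogate model gives $\widehat{\mathbf A}_l^S$ and $\widehat{\mathbf D}_t=\mathbf y_t^S-\sum_l\widehat{\mathbf A}_l^S\mathbf y_{t-l}^S$. Least squares of $y_t$ on its $q$ lags and the stacked vector $\mathbf u_t=(\mathbf z_t,\mathbf x_t,\widehat{\mathbf D}_t)$, over $q<t\le T$, then gives $\widehat{\boldsymbol\alpha}$ and $\widehat{\boldsymbol\eta}=(\widehat{\boldsymbol\theta},\widehat{\boldsymbol\delta},\widehat{\boldsymbol\gamma})$. With $\widehat y_t=y_t$ for $t\le T$, the forecasts and residuals are

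$$
\widehat y_t=\sum_{l=1}^q\widehat\alpha_l\widehat y_{t-l}+\mathbf u_t^\top\widehat{\boldsymbol\eta}\quad(t>T),\qquad
\widehat e_t=y_t-\sum_{l=1}^q\widehat\alpha_l y_{t-l}-\mathbf u_t^\top\widehat{\boldsymbol\eta}\quad(t>q). \tag{2}
$$

Note that $\widehat e_t$ is defined for $t>T$ as well. These out-of-sample residuals are used only in the analysis.

### 2.2 Theoretical justification of the forecast

Let $\mathbf A$ be the $q\times q$ companion matrix, with first row $\boldsymbol\alpha^\top$, ones on the subdiagonal, and zeros elsewhere.

**Condition 1.** The sequences $y_t$, $\mathbf y_t^S$, $\mathbf z_t$ and $\mathbf x_t$ are bounded in probability. The estimators $\widehat{\boldsymbol\alpha}$, $\widehat{\boldsymbol\eta}$ and $\widehat{\mathbf A}_l^S$ have errors $O_p(\zeta_T^{-1})$ for some $\zeta_T\to\infty$.

**Theorem 1.** *Under Condition 1, for every fixed $h\ge1$,*

$$
y_{T+h}-\widehat y_{T+h}=\sum_{r=0}^{h-1}(\mathbf A^r)_{11}\,e_{T+h-r}+O_p(\zeta_T^{-1}).
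$$

Condition 1 is what the original proof draws from its assumptions of stationarity and $\zeta_T$-consistency. The rate $\zeta_T$ is arbitrary.

**Remark 1.** The statement in Fan et al. (2025) has $\widehat y_{T+h}-y_{T+h}$ on the left. This is a sign misprint, and their proof arrives at the sign given here. The two versions cannot both hold, since for $h=1$ they would imply $2e_{T+1}=o_p(1)$. The limiting distribution is the same for either sign.

### 2.3 Prediction inference

Fix a confidence level $1-\tau\in(0,1)$ and put $n=T-q$.

#### 2.3.1 Box–Jenkins prediction interval

Let $\widehat\sigma_e^2=n^{-1}\sum_{t=q+1}^T\widehat e_t^{\,2}$, let $\widehat{\mathbf A}$ be the companion matrix of $\widehat{\boldsymbol\alpha}$, and let $\Phi$ be the standard normal distribution function. The interval $\mathrm{PI}^{BJ}$ has endpoints

$$
\widehat y_{T+h}\pm\Phi^{-1}(1-\tau/2)\,\widehat\sigma_e\Big\{\sum_{r=0}^{h-1}(\widehat{\mathbf A}^r)_{11}^2\Big\}^{1/2}.
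$$

**Condition 2.** $\sum_{t=1}^T(y_t^2+\|\mathbf y_t^S\|^2)=O_p(T)$ and $\sum_{t=q+1}^T(\|\mathbf z_t\|^2+\|\mathbf x_t\|^2)=o_p(T\zeta_T^2)$.

**Theorem 2.** *Under Conditions 1 and 2, $\widehat\sigma_e^2\to\sigma_e^2$ in probability, and $\mathbb P(y_{T+h}\in\mathrm{PI}^{BJ})\to1-\tau$ for every fixed $h\ge1$.*

Compared with the original theorem, bounded second moments suffice in place of fourth moments, and no eigenvalue condition on $\mathbf D_t$ is imposed.

#### 2.3.2 Bootstrap prediction interval

Let $\widehat\mu=n^{-1}\sum_{t=q+1}^T\widehat e_t$. One replicate of the bootstrap of Fan et al. (2025) is generated as follows.

1. Independently of the data, draw i.i.d. uniform indices $I_1,\dots,I_{T+h}$ from $\{q+1,\dots,T\}$. Set $e_t^*=\widehat e_{I_t}-\widehat\mu$.
2. Set $y_t^*=e_t^*$ for $t\le q$, and $y_t^*=\sum_l\widehat\alpha_l y_{t-l}^*+\mathbf u_t^\top\widehat{\boldsymbol\eta}+e_t^*$ for $q<t\le T+h$.
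3. Regress $y_t^*$ on its $q$ lags and $\mathbf u_t$ over $q<t\le T$, obtaining least squares estimates $\widehat{\boldsymbol\alpha}^*$ and $\widehat{\boldsymbol\eta}^*$.
4. Use these estimates to forecast the bootstrap series as in (2), and record $R^*=y_{T+h}^*-\widehat y_{T+h}^*$.

Let $\widehat Q_\pi$ be an empirical $\pi$-quantile of $B$ independently generated replicates of $R^*$. The interval is

$$
\mathrm{PI}^{BOOT}=\big[\widehat y_{T+h}+\widehat Q_{\tau/2},\ \widehat y_{T+h}+\widehat Q_{1-\tau/2}\big].
$$

Write $\mathbf X$ for the matrix with rows $\mathbf u_t^\top$, $q<t\le T$.

**Condition 3.** The polynomial $1-\sum_l\alpha_l\omega^l$ has no complex zero with $|\omega|\le1$, and $\lambda_{\min}(\mathbf X^\top\mathbf X)\to\infty$ in probability.

**Theorem 3.** *Under Conditions 1–3, $\mathbb P(y_{T+h}\in\mathrm{PI}^{BOOT})\to1-\tau$ for every fixed $h\ge1$, as $T,B\to\infty$ at any relative rate.*

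The first half of Condition 3 is the usual stationarity condition for the CPI model. The second half concerns an observed matrix and prescribes no rate. It replaces the two original rate conditions on the eigenvalues of the bootstrap design matrix. The original assumption of a stationary bootstrap series is dropped.

## 3 Discussions

The simplification comes from comparing only sequences that obey the same fitted recursion. We compare the realized series with its forecast, the bootstrap series with its forecast, and the bootstrap series with the realized one. The covariates and the estimated surrogate terms cancel in all three cases.

Normality plays a small role once (1) is given. The proof of Theorem 3 applies to i.i.d. errors with mean zero and finite positive variance, provided that the sum in Theorem 1 has a continuous and strictly increasing distribution function. Like the original results, ours are first-order statements for a fixed horizon and fixed dimensions.

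---

# Supplementary Material

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

## A Proofs of main results

### A.1 Proof of Theorem 1

For $\mathbf b\in\mathbb R^q$, define the impulse responses by $\psi_r(\mathbf b)=0$ for $r<0$, $\psi_0(\mathbf b)=1$, and $\psi_r(\mathbf b)=\sum_l b_l\psi_{r-l}(\mathbf b)$ for $r\ge1$. Each is a polynomial in $\mathbf b$. The companion matrix advances this recursion by one step, so $\psi_r(\boldsymbol\alpha)=(\mathbf A^r)_{11}$.

By (2), the error $f_t=y_t-\widehat y_t$ vanishes for $t\le T$ and satisfies $f_t=\sum_l\widehat\alpha_l f_{t-l}+\widehat e_t$ for $t>T$. By linearity,

$$
y_{T+h}-\widehat y_{T+h}=\sum_{r=0}^{h-1}\psi_r(\widehat{\boldsymbol\alpha})\,\widehat e_{T+h-r}. \tag{A.1}
$$

Stack the raw regressors as $\mathbf w_t=(y_{t-1},\dots,y_{t-q},\mathbf z_t,\mathbf x_t,\mathbf y_t^S,\dots,\mathbf y_{t-q_2}^S)$. Then (1) reads $e_t=y_t-\boldsymbol\phi^\top\mathbf w_t$, where

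$$
\boldsymbol\phi=\big(\boldsymbol\alpha,\boldsymbol\theta,\boldsymbol\delta,\boldsymbol\gamma,-(\mathbf A_1^S)^\top\boldsymbol\gamma,\dots,-(\mathbf A_{q_2}^S)^\top\boldsymbol\gamma\big).
$$

Likewise $\widehat e_t=y_t-\widehat{\boldsymbol\phi}^\top\mathbf w_t$ for the plug-in estimate $\widehat{\boldsymbol\phi}$, so

$$
\widehat e_t-e_t=(\boldsymbol\phi-\widehat{\boldsymbol\phi})^\top\mathbf w_t\qquad(t>q). \tag{A.2}
$$

Polynomials are locally Lipschitz, so $\widehat{\boldsymbol\phi}-\boldsymbol\phi$ and $\psi_r(\widehat{\boldsymbol\alpha})-\psi_r(\boldsymbol\alpha)$ are $O_p(\zeta_T^{-1})$. Since $\mathbf w_t$ and $e_t$ are $O_p(1)$, each of the $h$ terms in (A.1) equals $\psi_r(\boldsymbol\alpha)e_{T+h-r}+O_p(\zeta_T^{-1})$. ∎

### A.2 Proof of Theorem 2

By (A.2), the Cauchy–Schwarz inequality and Condition 2,

$$
\frac1n\sum_{t=q+1}^T(\widehat e_t-e_t)^2\le\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|^2\,\frac1n\sum_{t=q+1}^T\|\mathbf w_t\|^2=O_p(\zeta_T^{-2})\,o_p(\zeta_T^2)=o_p(1). \tag{A.3}
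$$

The triangle inequality and the law of large numbers for $e_t^2$ give $\widehat\sigma_e\to\sigma_e$ in probability.

Let $F$ be the distribution function of $N\big(0,\sigma_e^2\sum_{r<h}\psi_r(\boldsymbol\alpha)^2\big)$. By Theorem 1, $y_{T+h}-\widehat y_{T+h}$ converges in distribution to $F$. The endpoints of $\mathrm{PI}^{BJ}-\widehat y_{T+h}$ converge in probability to $F^{-1}(\tau/2)$ and $F^{-1}(1-\tau/2)$. By Slutsky's theorem, the probability of a miss on each side tends to $\tau/2$. ∎

### A.3 Proof of Theorem 3

Write $\mathbb E^*$ for expectation given all the data up to time $T+h$. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the draws. By the conditional Markov inequality, an $O_p$ or $o_p$ bound on $\mathbb E^*|Z|$ implies the same bound on $Z$.

By (A.3) and the law of large numbers, $\widehat\mu=o_p(1)$. Given the data, the $e_t^*$ are i.i.d. with mean zero and variance $s^2=\widehat\sigma_e^2-\widehat\mu^2=\sigma_e^2+o_p(1)$. Moreover,

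$$
\mathbb E^*(e_t^*-e_{I_t})^2=\frac1n\sum_{k=q+1}^T(\widehat e_k-\widehat\mu-e_k)^2=o_p(1). \tag{A.4}
$$

Put $m=\max_{q<t\le T+h}|\widehat e_t|$, so that $|e_t^*|\le2m$. We have $m=o_p(\sqrt n)$. Indeed, $\max_{t\le T+h}|e_t|=o_p(\sqrt n)$ by a union bound, and the differences $\widehat e_t-e_t$ are uniformly $o_p(\sqrt n)$ by (A.3) for $t\le T$ and by (A.2) for $t>T$.

**Step 1: the size of the bootstrap series.** Now let $f_t=y_t^*-y_t$ for $t\ge1$ and $f_t=0$ for $t\le0$. Put $\xi_t=f_t-\sum_l\widehat\alpha_l f_{t-l}$. As in (A.1),

$$
f_t=\sum_{r=0}^{t-1}\psi_r(\widehat{\boldsymbol\alpha})\,\xi_{t-r}.
$$

For $t>q$ the covariates cancel, leaving $\xi_t=e_t^*-\widehat e_t$. For each of the $q$ initial indices, $\mathbb E^*\xi_t^2=O_p(1)$.

The $\psi_r(\widehat{\boldsymbol\alpha})$ are the Taylor coefficients of $1/(1-\sum_l\widehat\alpha_l\omega^l)$. By Condition 3 and consistency, there are constants $\rho>1$ and $C$ such that, with probability tending to one, this function is bounded by $C$ on $|\omega|\le\rho$. On that event, Cauchy's estimate gives $|\psi_r(\widehat{\boldsymbol\alpha})|\le C\rho^{-r}$. Hence $\kappa=\sum_{r<T+h}|\psi_r(\widehat{\boldsymbol\alpha})|=O_p(1)$, and the triangle inequality yields

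$$
\max_{t\le T+h}|f_t|\le\kappa\max_{t\le T+h}|\xi_t|=o_p(\sqrt n),\qquad
\mathbb E^*\sum_{t=1}^Tf_t^2\le\kappa^2\,\mathbb E^*\sum_{t=1}^T\xi_t^2=O_p(n).
$$

Adding back $y_t$ and using Conditions 1 and 2, we get

$$
\max_{T-q<t\le T+h}|y_t^*|=o_p(\sqrt n),\qquad \mathbb E^*\sum_{t=1}^T(y_t^*)^2=O_p(n). \tag{A.5}
$$

**Step 2: the refitted coefficients.** Define the $n$-vectors $\mathbf L_j=(y_{t-j}^*)_{q<t\le T}$ for $1\le j\le q$ and $\mathbf E_i=(e_{t-i}^*)_{q<t\le T}$ for $0\le i\le q$. Set $\mathbf L=(\mathbf L_1,\dots,\mathbf L_q)$ and $\mathbf E=(\mathbf E_1,\dots,\mathbf E_q)$. All of these have norm $O_p(\sqrt n)$. Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$, and let $\mathbf M=\mathbf I-\mathbf P$. We need three second-moment calculations.

- The projection $\mathbf P$ depends only on the data, so $\mathbb E^*\|\mathbf P\mathbf E_i\|^2=s^2\operatorname{rank}(\mathbf P)=O_p(1)$. Hence $\mathbf E_i^\top\mathbf M\mathbf L_j=\mathbf E_i^\top\mathbf L_j+O_p(\sqrt n)$.
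- Take $\mathbf U=\mathbf L_j$ if $i<j$, and $\mathbf U=\mathbf L_j-\mathbf E_j$ if $i=j$. Entry $t$ of $\mathbf U$ depends only on the data and the draws before time $t-i$. The summands of $\mathbf E_i^\top\mathbf U$ are therefore conditionally orthogonal, and (A.5) gives $\mathbb E^*(\mathbf E_i^\top\mathbf U)^2=s^2\,\mathbb E^*\|\mathbf U\|^2=O_p(n)$.
- The average $\|\mathbf E_j\|^2/n$ has conditional mean $s^2$ and conditional variance at most $4m^2s^2/n=o_p(1)$.

Together these give

$$
\mathbf E_i^\top\mathbf M\mathbf L_j=O_p(\sqrt n)\quad(0\le i<j\le q),\qquad
\mathbf E_j^\top\mathbf M\mathbf L_j=n\sigma_e^2+o_p(n)\quad(1\le j\le q). \tag{A.6}
$$

Thus $\mathbf H=\mathbf E^\top\mathbf M\mathbf L/n$ is $O_p(1)$, its entries above the diagonal are $o_p(1)$, and its diagonal entries tend to $\sigma_e^2$. It follows that $\det\mathbf H\to\sigma_e^{2q}>0$ in probability, and $\|\mathbf H^{-1}\|=O_p(1)$ by Cramer's rule.

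Put $\mathbf a=\widehat{\boldsymbol\alpha}^*-\widehat{\boldsymbol\alpha}$ and $\mathbf c=\widehat{\boldsymbol\eta}^*-\widehat{\boldsymbol\eta}$. The least squares residual vector $\mathbf E_0-\mathbf L\mathbf a-\mathbf X\mathbf c$ is orthogonal to the columns of $\mathbf X$ and $\mathbf L$. Therefore

$$
\mathbf X\mathbf c=\mathbf P(\mathbf E_0-\mathbf L\mathbf a),\qquad \|\mathbf M\mathbf L\mathbf a\|^2=\mathbf E_0^\top\mathbf M\mathbf L\mathbf a .
$$

With probability tending to one, $\mathbf a=n^{-1}\mathbf H^{-1}\mathbf E^\top\mathbf M\mathbf L\mathbf a$. The second equation and (A.6) with $i=0$ then give

$$
\|\mathbf a\|^2\le O_p(n^{-1})\,\|\mathbf M\mathbf L\mathbf a\|^2\le O_p(n^{-1/2})\,\|\mathbf a\|.
$$

So $\mathbf a=O_p(n^{-1/2})$. The first equation now gives $\|\mathbf X\mathbf c\|\le\|\mathbf P\mathbf E_0\|+\|\mathbf L\|\|\mathbf a\|=O_p(1)$, and $\mathbf c=o_p(1)$ by Condition 3.

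**Step 3: the quantiles.** For $T<t\le T+h$, the out-of-sample residual of the refitted model is

$$
e_t^*-\sum_{l=1}^q a_l y_{t-l}^*-\mathbf u_t^\top\mathbf c=e_{I_t}+o_p(1),
$$

by Step 2, (A.4), (A.5) and $\mathbf u_t=O_p(1)$. Identity (A.1) is purely algebraic, so it applies to the bootstrap series. Since $\widehat{\boldsymbol\alpha}^*\to\boldsymbol\alpha$ in probability, it gives

$$
R^*=\sum_{r=0}^{h-1}\psi_r(\boldsymbol\alpha)\,e_{I_{T+h-r}}+o_p(1).
$$

For two replicates, these sums involve $2h$ indices, which are all distinct with probability at least $1-\binom{2h}{2}/n$. Given any distinct values of the indices, the selected errors are i.i.d. $N(0,\sigma_e^2)$. Hence two replicates $(R_1^*,R_2^*)$ converge jointly in distribution to independent variables with law $F$.

Let $\widehat F$ be the empirical distribution function of $R_1^*,\dots,R_B^*$. Fix $x$ and put $J_b=\mathbb I(R_b^*\le x)-F(x)$. The replicates are exchangeable and $|J_b|\le1$, so

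$$
\mathbb E\{\widehat F(x)-F(x)\}^2\le B^{-1}+|\mathbb E(J_1J_2)|\to0\qquad\text{as }T,B\to\infty .
$$

Apply this at $x_\pm=F^{-1}(\pi)\pm\varepsilon$ for $\pi\in(0,1)$ and $\varepsilon>0$. With probability tending to one, $\widehat F(x_-)<\pi<\widehat F(x_+)$, and hence $x_-\le\widehat Q_\pi\le x_+$. So $\widehat Q_\pi\to F^{-1}(\pi)$ in probability, and Slutsky's theorem gives the coverage as in Section A.2. ∎

## B Comparison with the original conditions

We check that the hypotheses of each theorem in Fan et al. (2025) imply those of the corresponding theorem above.

**Condition 1.** Their Theorem 1 assumes $\zeta_T$-consistency and stationary processes, the latter in order to have boundedness in probability. Their proof uses this boundedness for the covariates as well as the responses, in the bounds on its terms $v_{21}$ and $v_{22}$. Condition 1 states it explicitly.

**Condition 2.** Their Theorem 2 assumes uniformly bounded fourth moments of $y_t$ and $\mathbf y_t^S$. These give the first half of Condition 2 by Markov's inequality. It also assumes that the largest eigenvalues of $T^{-1}\sum_{t=q+1}^T\mathbf z_t\mathbf z_t^\top$ and $T^{-1}\sum_{t=q+1}^T\mathbf x_t\mathbf x_t^\top$ are $o_p(\zeta_T^2)$. Taking traces gives the second half.

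**Condition 3.** The root condition is the standard meaning of their stationarity assumption on the CPI model. It also follows from $y_t=O_p(1)$ and exogeneity, that is, independence of the errors from the covariates and presample values. In that case $y_t$ is the sum of an $N(0,\sigma_e^2\sum_{r<t}\psi_r(\boldsymbol\alpha)^2)$ variable and an independent term, which forces $\sum_r\psi_r(\boldsymbol\alpha)^2<\infty$. A rational function with square-summable Taylor coefficients has no pole in the closed unit disk.

For the eigenvalue condition, let $\mathbf X_0$ be $\mathbf X$ with $\mathbf D_t$ in place of $\widehat{\mathbf D}_t$, and let $\mathbf G=(\mathbf L,\mathbf X_0)$. Write $\lambda$ and $\Lambda$ for the smallest and largest eigenvalues of $\mathbf G^\top\mathbf G$. Their Theorem 3 assumes

$$
T/(\zeta_T\lambda)\to0\qquad\text{and}\qquad(\log\Lambda)/\lambda\to0,
$$

and we need these limits only in probability.

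The first coordinate of $\boldsymbol\epsilon_t^S=\mathbf D_t-\mathbf B^S\mathbf x_t$ is a fixed linear function of row $t$ of $\mathbf G$. The law of large numbers therefore gives $\Lambda\to\infty$, and the second limit gives $\lambda\to\infty$.

Next, $\widehat{\mathbf D}_t-\mathbf D_t=\sum_l(\mathbf A_l^S-\widehat{\mathbf A}_l^S)\mathbf y_{t-l}^S$. Conditions 1 and 2 give $\|\mathbf X-\mathbf X_0\|=O_p(\sqrt T/\zeta_T)$, which is $o_p(\sqrt\lambda)$ by the first limit. Hence

$$
\min_{\|\mathbf v\|=1}\|\mathbf X\mathbf v\|\ge\min_{\|\mathbf v\|=1}\|\mathbf X_0\mathbf v\|-\|\mathbf X-\mathbf X_0\|\ge\{1-o_p(1)\}\sqrt\lambda\to\infty
$$

in probability, which is the second half of Condition 3.
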